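# The Price of Causality in Integer Matrix Completion with Applications to Differentiated Energy Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resources must often be allocated before anyone knows how much will be available or who will ask for it. In this paper, we study the completion of a matrix with given row sums, bounded column sums and an interval of free positions in each row, when the columns must be filled one at a time. This is the problem of serving flexible loads from an uncertain supply. The price of causality is the factor by which the supply and the charging rates must be enlarged for a causal policy to succeed whenever the supply is adequate in hindsight. We prove that the price is $\Theta(\Delta^{1/4})$, where $\Delta$ is the ratio of the largest supply to the smallest. The previous upper bound was linear in $\Delta$. The price becomes $\Theta(\Delta^{1/2})$ when outages are possible. It is exactly $\lambda$ for $\lambda$ deadlines, and $(1+o(1))\ln N/\ln\ln N$ for $N$ unit-rate loads. Finally, we show that the fourth root needs both kinds of uncertainty: if either the loads or the supply are known in advance, it falls to a polylogarithm of $\Delta$.

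## 1 Introduction

Most allocation decisions cannot wait for complete information. A reservoir releases water before the rainfall of the season is known. A charging station divides its power among the vehicles present, without knowing who will arrive next or how long the wind will blow. That a good allocation existed in hindsight is of limited use to either operator.

The hindsight question is well understood. Let the rows of a matrix represent loads and the columns represent time slots. When all loads share one service window, the Gale–Ryser theorem [1], [2] decides whether a supply is adequate [3]. Staircase patterns of windows are treated in [4]. Mo, Chen, Khong and Qiu [5] characterize adequacy for arbitrary windows and ceiling rates by the nonnegativity of a structure tensor. They name uncertainty in the supply and the demand as a direction for further work.

Less is known about causal allocation. With a common window, serving the longest leftover durations first loses nothing against hindsight [3]. A similar result holds for a common deadline and a constant supply [6]. With different deadlines, no causal policy always succeeds [7], [8]. It is then natural to ask how much extra capacity repairs the failure. For a constant supply, doubling the supply and the rates is enough [9], and smaller factors are given in [10], [11].

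For a variable supply, the best guarantee known to us is due to Chen, Kurniawan, Nakahira, Chen and Low [12]. Their smoothed least-laxity-first policy succeeds with a factor of at most $1+\Delta$, where $\Delta$ bounds the ratio of two supply values within a window. This leaves open whether the factor has to grow with $\Delta$ at all.

In this paper, we determine the least factor, called the *price of causality*, for four classes of instances.

| Class of instances | Price of causality |
|---|---|
| Supply values within a ratio $\Delta$ | $\Theta(\Delta^{1/4})$ |
| Outages allowed, nonzero values within a ratio $\Delta$ | $\Theta(\Delta^{1/2})$ |
| At most $\lambda$ deadlines | $\lambda$ |
| At most $N$ unit-rate loads | $(1+o(1))\ln N/\ln\ln N$ |

The last three lower bounds hold even if all loads are known in advance. In the first class, advance knowledge matters greatly. The price is $O(\log^3\Delta)$ if the loads are known, and $O(\log\Delta/\log\log\Delta)$ if the supply is known. In neither case is it bounded.

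Several of our tools have earlier sources. The analysis of earliest-deadline-first through busy intervals follows [9]. Grouping loads by how tightly they fill their windows is used in online machine minimization [13], [14]. Our use of medians and of the John–Nirenberg argument [15] comes from harmonic analysis; see [16]. The elimination adversary in Section 5.2 is in the style of [17].

The paper is arranged as follows. Section 2 collects preliminary facts. Section 3 determines the price in terms of the supply, and Section 4 in terms of the loads. Section 5 studies advance knowledge, and Section 6 concludes.

*Notation.* The interval $(a,b]$ consists of the slots $a+1,\dots,b$. When convenient, slot $j$ is identified with the real interval $(j-1,j]$, so that $|S|$ denotes both cardinality and length. We write $h(S)=\sum_{j\in S}h_j$ and $[x]^+=\max\{x,0\}$.

## 2 Preliminary

### 2.1 Adequacy

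A supply is a vector $h\in\mathbb N^T$. Load $n$ has a window $I_n=(a_n,d_n]$, a demand $r_n$ and a ceiling rate $\bar r_n$, the last two being positive integers. Its *duration* is $p_n=r_n/\bar r_n$ and its *density* is $p_n/|I_n|$.

The instance is *adequate* if some nonnegative integer matrix $A$ has row sums $r_n$, column sums at most $h_j$, entries $A(n,j)\le\bar r_n$, and $A(n,j)=0$ for $j\notin I_n$. We need only the necessary half of the tensor condition of [5], in the following form.

**Lemma 1.** *In an adequate instance, every set $S$ of slots satisfies*
$$\sum_n\bar r_n\big[p_n-|I_n\setminus S|\big]^+\le h(S).$$

*Proof.* Load $n$ receives at most $\bar r_n|I_n\setminus S|$ outside $S$, and the rest inside $S$. ∎

Two consequences are used repeatedly. The loads with windows in $S$ have total demand at most $h(S)$. The loads with $|I_n\setminus S|\le p_n/2$ have total demand at most $2h(S)$.

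By [5, Section 5], adequacy is unchanged if load $n$ is replaced by $\bar r_n$ unit-rate loads with the same window, whose demands sum to $r_n$ and differ by at most one.

### 2.2 Families of Intervals

**Lemma 2.** *Let $\mathcal F$ be a finite family of intervals with union $\Omega$.*

1. *If $|I\cap G|\ge\gamma|I|$ for all $I\in\mathcal F$, then $|\Omega|\le2|G|/\gamma$.*
2. *Suppose that $\sum_{I\in\mathcal F,\,I\subseteq J}|I|\le8|J|$ for every interval $J$. Then, for each $l\in\mathbb N$, the points lying in more than $32l$ members of $\mathcal F$ have measure at most $2^{-l}|\Omega|$.*

*Proof.* A minimal subfamily with the same union covers each point at most twice. This gives part 1.

For part 2, repeatedly remove such a minimal subfamily, called a layer. Let $\Omega_k$ be the union of the intervals left after $k$ removals. A point outside $\Omega_k$ lies in at most $2k$ members of $\mathcal F$. If $J$ is a component of $\Omega_k$, each of the next 16 layers covers $\Omega_{k+16}\cap J$ by intervals inside $J$. Hence $16|\Omega_{k+16}\cap J|\le8|J|$, and $|\Omega_{k+16}|\le|\Omega_k|/2$. ∎

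## 3 Causal Matrix Completion

### 3.1 Mathematical Model

An *$(\alpha,\beta)$-allocation* is a nonnegative real matrix $X$, vanishing outside the windows, such that
$$\sum_jX(n,j)=r_n,\qquad\sum_nX(n,j)\le\alpha h_j,\qquad X(n,j)\le\beta\bar r_n.$$
A policy is *causal* if column $j$ depends only on $h_1,\dots,h_j$ and on the loads with $a_n<j$.

**Definition 1.** An *$(\alpha,\beta)$-policy* for a class of instances is a causal policy that produces an $(\alpha,\beta)$-allocation for every adequate instance in the class. The *price of causality* of the class is the infimum of those $s$ for which an $(s,s)$-policy exists.

This is the power-and-rate augmentation of [12]. Our lower bounds apply to real-valued policies. The policies in Theorems 1 and 3 produce integer matrices.

**Example 1.** Take two unit-rate loads, one of demand 1 with window $(0,2]$ and one of demand 2 with window $(0,4]$. The supplies $[1~0~1~1]'$ and $[1~2~0~0]'$ are both adequate. The former requires the first unit to go to the first load, and the latter requires it to go to the second. Thus no $(1,1)$-policy exists.

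Our policies divide the loads among *lanes*. Each lane has its own multiple of the supply, and these multiples add up. A lane usually runs the earliest-deadline-first rule $\mathrm{EDF}(\alpha,\beta)$. This rule orders the loads by deadline, with a fixed rule for ties. In slot $j$, it gives each present load in turn the minimum of its leftover demand, $\beta\bar r_n$, and what remains of $\alpha h_j$.

Suppose that a lane leaves a load $n_0$ incomplete. Later loads in the order do not affect earlier ones, so we delete them from the lane. Put $d=d_{n_0}$. A slot $j\le d$ is *busy* if all of $\alpha h_j$ is used, and *slack* otherwise. Let $G$ be the set of slack slots. In a slack slot, each present load that is still unfinished afterwards receives $\beta\bar r_n$.

The next lemma confines the causes of a failure to a few intervals. It does not assume adequacy.

**Lemma 3.** *There are intervals $I_{n_0}=J_0\subseteq J_1\subseteq\cdots$, all ending at $d$, with the following properties. Put $J_{-1}=\emptyset$.*

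1. *Every load served in $J_i$ has its window in $J_{i+1}$.*
2. *Each nonempty $J_i\setminus J_{i-1}$ lies in a window $I_n\subseteq J_i$ and contains at most $p_n/\beta$ slack slots.*
3. *Let $\nu$ be a nonnegative weight on slots. Suppose that, for each load, $\nu(I_n)>0$ and every set of at most $p_n/\beta$ slots of $I_n$ has weight at most $\eta\,\nu(I_n)$. Then there is an $m$ such that, with $U_k=J_{m+k}$ and $x=\nu(U_0)$,*
$$\nu(U_k)\le2^kx,\qquad\nu(G\cap U_k)\le2^{k+1}\eta x\qquad(k\ge0).$$
*Moreover, $U_0$ contains a window of weight at least $x/2$.*

*Proof.* Let $J_{i+1}$ be the union of $J_i$ and the windows of the loads served in $J_i$. If $J_{i+1}\ne J_i$, the earliest of these loads, say $n$, is present and unfinished throughout $J_{i+1}\setminus J_i$. It receives $\beta\bar r_n$ in each slack slot there, so there are at most $p_n/\beta$ such slots. The same argument applies to $n_0$ on $J_0$. This proves parts 1 and 2.

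Part 2 gives $\nu(G\cap J_i)\le\eta\sum_{l\le i}\nu(J_l)$. Choose $m$ to maximize $2^{-m}\nu(J_m)$. Then $\nu(J_l)\le2^{l-m}x$ for every $l$, and both inequalities follow. Also $\nu(J_m\setminus J_{m-1})\ge x/2$, so part 2 supplies the required window. ∎

### 3.2 A Fourth-Root Law

A positive supply has *spread* at most $\Delta$ if $\max_jh_j\le\Delta\min_jh_j$.

**Theorem 1.** *The price of causality for supplies of spread at most $\Delta$ lies between $\lfloor(\Delta^{1/4}-1)/4\rfloor$ and $\lceil128\Delta^{1/4}\rceil$.*

Two lemmas prepare the proof. The upper bounds in Sections 3 and 5 do not use integrality. In proving them, we rescale $h$, $r$ and $\bar r$ together so that the nonzero supplies lie in $[1,\Delta]$.

**Lemma 4.** *Let $\alpha\ge4$ and $\beta\ge128$. Run $\mathrm{EDF}(\alpha,\beta)$ on an adequate instance with $1\le h_j\le\Delta$.*

1. *If all densities are at most $1/\Delta$, every load is completed.*
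2. *If all densities lie in $(\delta,2\delta]$ and $\alpha^2>128\delta\Delta/\beta$, every load is completed.*
3. *If all densities lie in $(\delta,2\delta]$, $\beta\delta\ge512$ and $\alpha^3>512\delta\Delta/\beta$, every load is completed.*

*Proof.* Suppose that some load is incomplete. Apply Lemma 3 with $\nu$ equal to length. We may take $\eta=1/(\beta\Delta)$ in part 1, and $\eta=2\delta/\beta$ in the other parts.

Put $b_k=h(U_k\setminus G)$. The energy $\alpha b_k$ delivered in the busy slots of $U_k$ goes to loads with windows in $U_{k+1}$. Therefore
$$\alpha b_k\le h(U_{k+1})\le b_{k+1}+2^{k+2}\eta\Delta x.$$
The sequence $b_k$ is bounded, so iteration gives
$$b_k\le\frac{2^{k+2}\eta\Delta x}{\alpha-2}\le\frac{2^{k+3}\eta\Delta x}{\alpha}.\tag{1}$$
In part 1, this says $b_0\le8x/(\alpha\beta)$. It contradicts $b_0\ge(1-2\eta)x\ge x/2$.

For the other parts, we enlarge the slack set twice. Put $G_0=G\cap U_2$. Let $G_{l+1}$ be the union of all intervals of slots $I\subseteq U_2$ with $|I\cap G_l|\ge\delta|I|/2$. Then $G_l\subseteq G_{l+1}$, and Lemmas 2 and 3 give
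$$|G_0|\le\frac{16\delta x}{\beta},\qquad|G_1|\le\frac{64x}{\beta},\qquad|G_2|\le\frac{256x}{\beta\delta}.$$

Let $k\in\{0,1\}$, and consider a load served in a slot of $U_k\setminus G_{l+1}$. Its window lies in $U_{k+1}$ and is not one of the intervals forming $G_{l+1}$. Hence $|I_n\cap G_l|<\delta|I_n|/2<p_n/2$. All slots of $U_k\setminus G_{l+1}$ are busy, so Lemma 1 yields
$$\alpha\,h(U_k\setminus G_{l+1})\le2\,h(U_{k+1}\setminus G_l).\tag{2}$$

Since $\beta\ge128$, we have $h(U_0\setminus G_1)\ge x/2$. By (1) and (2),
$$\alpha x/2\le2b_1\le32\eta\Delta x/\alpha,$$
which contradicts the hypothesis of part 2. If $\beta\delta\ge512$, then also $h(U_0\setminus G_2)\ge x/2$. Applying (2) twice gives
$$\alpha^2x/2\le4b_2\le128\eta\Delta x/\alpha,$$
which contradicts the hypothesis of part 3. ∎

The lower bound places loads on many time scales. Short peaks of supply could serve them all. However, the threat that the peaks may stop forces every scale to draw on the ordinary supply between them.

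**Lemma 5.** *Let $\alpha,\beta$ be positive integers, $L=4\alpha+1$ and $P=4\beta+1$.*

1. *There is no $(\alpha,\beta)$-policy for supplies of spread at most $(LP)^2$.*
2. *There is no $(\alpha,\beta)$-policy for supplies with values in $\{0,1,LP\}$, even if the loads are known in advance.*

*Proof.* Put $\mu=4\alpha P$ in part 1 and $\mu=1$ in part 2. Let $k_i=(2P)^{i-1}$ and $Z=Pk_{L+1}$.

*1) The reference instance.* On $(0,Z]$, the supply equals $LP\mu$ in the *peak* slots, which are the multiples of $P$. It equals $\mu$ in the other, *ordinary*, slots.

For $1\le i\le L+1$, cut $(0,Z]$ into consecutive *cells of scale $i$*, each of $Pk_i$ slots. A cell of scale $i+1$ is the parent of $2P$ cells of scale $i$. Call the first $P$ of these *active*.

At the start of each active cell $C$ of scale $i$, a batch of $\mu$ unit-rate loads of duration $(P-1)k_i$ arrives. Its total demand $V_C$ equals the ordinary supply of $C$. Its *span* consists of $C$ and the next $P-1$ cells of scale $i$, and lies inside the parent of $C$.

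A batch can be served in the ordinary slots of its cell. It can instead be served in any $(P-1)k_i$ of the $Pk_i$ peak slots of its span. A slot lies in at most $LP$ spans, so the peak supply is never exceeded.

Fix an active cell $C$ of scale $i$, ending at time $f$. All batches whose cells lie in $(0,f]$ can be completed by time $f$ within their spans. Indeed, the batches of the maximal cells of $(0,f]$ use ordinary slots. Every other such batch has its parent cell, and hence its span, in $(0,f]$, and it uses peak slots.

*2) A deviation after $f$, for part 1.* Let the windows be the spans. The reference instance is adequate, by using peak slots only.

Now cancel the batches arriving at or after $f$, and lower the supply to 1 on the rest of the span of $C$. The only remaining batches not already accounted for belong to cells properly containing $C$. Such a batch, of scale $i'>i$, loses at most $k_{i+1}\le k_{i'}$ peak slots and can still be completed. The new instance is therefore adequate, and its spread is at most $LP\mu\le(LP)^2$. After time $f$, a policy can give the batch of $C$ at most $\alpha(P-1)Pk_i=V_C/4$.

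*3) A deviation after $f$, for part 2.* If two cells end together, the smaller is a last child and is inactive. Thus active cells have distinct ends. Give the batch of the cell ending at $f'$ the deadline $(f'+1)Z$, and continue the reference supply with ones after $Z$. Each batch can be served in its own interval $(f'Z,(f'+1)Z]$, so the reference instance is adequate.

Now set the supply to zero on $(f,(f+1)Z]$, leaving the loads unchanged. Batches with $f'\le f$ can be completed by time $f$, and the others keep their own intervals. The new instance is adequate, and the batch of $C$ receives nothing after $f$.

*4) Counting.* In both parts, the peak slots of $C$ give its batch at most $\beta\mu k_i=V_C/4$. To succeed on the deviation, a policy must give this batch at least $V_C/2$ in the ordinary slots of $C$. By causality, it does so on the reference instance as well, and this holds for every active $C$.

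The active cells of each of the $L$ scales contain half of the ordinary supply of $(0,Z]$. The policy therefore uses at least $L/4>\alpha$ times that supply, a contradiction. ∎

**Proof of Theorem 1.** The lower bound is Lemma 5(1) with $\alpha=\beta$.

For the upper bound, fix an integer $\beta\ge128$. For each $\delta=2^{-i}$ with $1\le i\le\lceil\log_2\Delta\rceil$, open a lane for the densities in $(\delta,2\delta]$. Give it the supply multiple
$$\alpha_\delta=\begin{cases}4+\lfloor(128\delta\Delta/\beta)^{1/2}\rfloor,&\beta\delta<512,\\[2pt]4+\lfloor(512\delta\Delta/\beta)^{1/3}\rfloor,&\beta\delta\ge512.\end{cases}$$
One more lane, with multiple 4, takes the remaining loads, whose densities are at most $1/\Delta$. By Lemma 4, all lanes succeed. Summing two geometric series bounds the total multiple by
$$1024\,\frac{\sqrt\Delta}{\beta}+32\Big(\frac\Delta\beta\Big)^{1/3}+4\log_2\Delta+8.\tag{3}$$
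For $\beta=\lceil128\Delta^{1/4}\rceil$, this is at most $39\Delta^{1/4}\le\beta$. ∎

**Remark 1.** Bound (3) and Lemma 5 also give the trade-off between the two resources. For $128\le\beta\le\Delta^{1/4}$, the least supply multiple is $\Theta(\sqrt\Delta/\beta)$.

**Remark 2.** Suppose, as in [12], that the ratio $\Delta>1$ is imposed only within each window. Group the loads by $\lfloor\log_\Delta h_{a_n+1}\rfloor$. The supply over the windows of one group has spread at most $\Delta^3$, and a slot meets at most three groups. Theorem 1 then gives the sublinear factor $O(\Delta^{3/4})$.

### 3.3 Supplies with Outages

**Theorem 2.** *Suppose that the supply may vanish, and that its nonzero values are within a ratio $\Delta$. Then the price of causality lies between $\lfloor(\sqrt\Delta-1)/4\rfloor$ and $1+\sqrt\Delta$, whether or not the loads are known in advance.*

*Proof.* The lower bound is Lemma 5(2). For the upper bound, run $\mathrm{EDF}(s,s)$ on all loads with $s=1+\sqrt\Delta$. Delete the slots of zero supply, and suppose that $n_0$ is incomplete.

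Let $J$ be the longest interval ending at $d$ with $|G\cap J|\le|J|/s$. It contains $I_{n_0}$. Consider a load that arrives before $J$ and is served in $J$. By maximality, it has seen more than $|I_n\setminus J|/s$ slack slots before $J$. Its leftover demand at the start of $J$ is therefore at most $\bar r_n[p_n-|I_n\setminus J|]^+$.

By Lemma 1, and since $n_0$ is incomplete, the energy delivered in $J$ is less than $h(J)$. Thus $(s-1)h(J\setminus G)<h(J\cap G)$. It follows that
$$(s-1)(1-1/s)|J|<\Delta|J|/s.$$
This says $(s-1)^2<\Delta$, a contradiction. ∎

## 4 Differentiated Energy Services

In this section, the supply is unrestricted and the loads have unit rates. Rate-constrained loads are covered by the decomposition in Section 2.1, with $N=\sum_n\bar r_n$.

### 4.1 The Number of Deadlines

In [5], the supplier offers $\lambda$ possible deadlines, and $\lambda$ is the order of the structure tensor. This order has a second meaning.

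**Theorem 3.** *The price of causality for at most $\lambda$ distinct deadlines is exactly $\lambda$. There is a $(\lambda,1)$-policy. There is no $(\alpha,\beta)$-policy with $\alpha<\lambda$, however large $\beta$ is, even if all loads arrive at time zero.*

We first describe a family of loads that is used three more times below. Given integers $K\ge2$ and $L\ge1$, put $V=K^L$. For $1\le i\le L$, a *batch of type $i$* consists of $K^{L+1-i}$ unit-rate loads of duration $K^{i-1}$. Its total demand is $V$.

The horizon begins with an *opening* of supply 1, followed by blocks $1,\dots,L$. Block $i$ has $K^{i-1}$ slots of supply $K^{L+1-i}$, and its end is the deadline of type $i$. A batch can be served in its own block, or in any $V$ opening slots after its arrival.

Blocks $1,\dots,i-1$ have fewer than $K^{i-1}/(K-1)$ slots in total. In these blocks, an $(\alpha,\beta)$-allocation therefore gives a batch of type $i$ at most
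$$\beta V/(K-1).\tag{4}$$

**Lemma 6.** *There are $L$ adequate instances of spread at most $K^L$, with the same loads, all arriving at time zero, such that any $(\alpha,\beta)$-policy for them satisfies*
$$\alpha\ge L\Big(1-\frac{\alpha+\beta}{K-1}\Big).$$
*They have $L$ deadlines and at most $2K^L$ loads.*

*Proof.* Take one batch of each type and an opening of $V$ slots. In the $i$th instance, lower the supply of block $i$ to 1. This instance is adequate, since batch $i$ can use the opening and the other batches can use their blocks.

In that instance, batch $i$ receives at most $\alpha K^{i-1}\le\alpha V/K$ in its block. By (4), it must receive at least $V(1-(\alpha+\beta)/(K-1))$ in the opening. The policy acts identically in all $L$ openings, and it has only $\alpha V$ to distribute there. ∎

**Proof of Theorem 3.** For the lower bound, take $L=\lambda$ in Lemma 6 and let $K$ grow.

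For the upper bound, give each deadline a lane with supply $h$. In slot $j$, a lane serves its $h_j$ present loads of largest leftover demand, or all its unfinished present loads if there are fewer. This is the rule of [3], and we recall why it preserves adequacy.

Take a $(0,1)$-completion of the leftover instance. If it leaves supply unused in slot $j$ while a present load waits, move one unit of that load forward to $j$. Suppose next that it serves $n$ in slot $j$ but not a present load $n'$ whose leftover is at least as large. Then some later slot serves $n'$ but not $n$. The deadlines agree, so the two units can be interchanged. Repeating these steps makes column $j$ agree with the rule. ∎

### 4.2 The Number of Loads

**Theorem 4.** *The price of causality for at most $N$ unit-rate loads is $(1+o(1))\ln N/\ln\ln N$, whether or not the loads are known in advance.*

We group the loads by duration. Within a group, a backlog can still be handed from old loads to new ones for a long time. We interrupt this process at random.

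**Lemma 7.** *Let $0<\varepsilon<1$, $p\ge\beta$ and $1\le K\le\varepsilon\beta$. Consider an adequate instance of at most $N$ unit-rate loads with durations in $(p,Kp]$. Run $\mathrm{EDF}(\alpha,\beta)$ with $\alpha=(1+\varepsilon)/(1-\varepsilon)$. After each slot, toss an independent coin with heads probability $q=\varepsilon\beta/(Kp)$. On heads, discard all unfinished loads that received $\beta$ in that slot. Then each load is completed with probability at least*
$$1-\varepsilon-e^{-\varepsilon^2\beta/K}\log_{1+\varepsilon}(NK).$$

*Proof.* Fix $n_0$ and delete the later loads in the order. Load $n_0$ is exposed to at most $Kp/\beta$ coins, so it is discarded with probability at most $\varepsilon$.

Let $V(t)$ be the total demand of the loads with $a_n\ge t$. For $i\ge1$, let $c_i$ be the last time $t$ with $V(t)\ge(1+\varepsilon)^ip$, if there is one. These times are deterministic, and there are at most $\log_{1+\varepsilon}(NK)$ of them.

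Suppose that $n_0$ is neither completed nor discarded. Call a time $t$ *clean* if every load with $a_n<t$ has finished, expired or been discarded by then. Let $u$ be the last clean time not exceeding $a_{n_0}$. Heads after a slack slot produces a clean time, or discards $n_0$ if it is present. Hence every slack slot of $(u,d]$ shows tails. Moreover,
$$\alpha\,h((u,d]\setminus G)<V(u).$$

Let $t\ge u$ be the first time with $|G\cap(t,d]|\le\varepsilon p$. The window of $n_0$ contains at most $Kp/\beta\le\varepsilon p$ slack slots. Thus $t\le a_{n_0}$ and $V(t)>p$. Lemma 1 gives $(1-\varepsilon)V(t)\le h((t,d]\setminus G)$, whence $V(u)>(1+\varepsilon)V(t)$.

It follows that $u\le c_i<t$ for some $i$. The interval $(c_i,d]$ then contains more than $\varepsilon p$ slack slots, all showing tails. Whether a slot is slack is decided before its coin is tossed. For a fixed $i$, this event therefore has probability at most $(1-q)^{\varepsilon p}\le e^{-\varepsilon^2\beta/K}$. A union bound completes the proof. ∎

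**Proof of Theorem 4.** For the lower bound, take $K=\lceil\ln N\rceil+1$ and $L=\lfloor\log_K(N/2)\rfloor$ in Lemma 6. An $(s,s)$-policy with $s\le\ln N/\ln\ln N$ must have $s\ge L(1-2/\ln\ln N)$.

For the upper bound, let $N$ be large and put
$$\ell=\ln\ln N,\quad\varepsilon=1/\ell,\quad\beta=(\ln N)/\ell,\quad K=\beta/(2\ell^3).$$
The success probability in Lemma 7 is then at least $1-2\varepsilon$.

Loads of duration at most $\beta$ share one lane running $\mathrm{EDF}(1,\beta)$. A slack slot finishes all present loads of this lane. A failure would thus give a busy interval $(u,d]$ in which the loads with windows inside it demand more than $h((u,d])$. This contradicts Lemma 1.

For $c\ge0$, let group $c$ consist of the loads with durations in $(\beta K^c,\beta K^{c+1}]$. Each group requests the *expected* allocation of Lemma 7. The request is deterministic and causal. Its entries are at most $\beta$, its column sums are at most $\alpha h_j$, and its row sums lie in $[(1-2\varepsilon)r_n,r_n]$.

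Put $m=1+\lceil\log_K(N/\varepsilon)\rceil$. Groups congruent modulo $m$ share one lane of supply $\alpha h$, whose requests are honored in increasing order of $c$. Group $c$ loses at most the total demand of the earlier groups in its lane. This is at most $N\beta K^{c-m+1}\le\varepsilon\beta K^c$. Each load therefore receives at least $(1-3\varepsilon)r_n$.

Multiply the allocation by $1/(1-3\varepsilon)$, and stop each load when it is complete. Since $\ln K=(1-o(1))\ell$, the rate factor $\beta/(1-3\varepsilon)$ and the supply factor $(1+m\alpha)/(1-3\varepsilon)$ are both $(1+o(1))(\ln N)/\ell$. ∎

## 5 Forward Contracts and Supply Forecasts

The deviation in Lemma 5(1) changes both the supply and the future loads. We now show that both changes are needed. In this section, asymptotic statements refer to $\Delta\to\infty$.

### 5.1 Known Loads

**Theorem 5.** *If all loads are known in advance, the price of causality for spread at most $\Delta$ is $O(\log^3\Delta)$ and $\Omega(\log\Delta/\log\log\Delta)$.*

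The idea is that a long window containing many short loads must also contain supply. A long window containing few short loads is seldom disturbed by them.

*Proof.* The lower bound is Lemma 6 with $K=\lceil\ln\Delta\rceil+1$ and $L=\lfloor\log_K\Delta\rfloor$.

For the upper bound, we may assume that the policy knows the range $[1,\Delta]$. Indeed, $h_1$ reveals a range of ratio $\Delta^2$, which changes only constants. Loads of density at most $1/\Delta$ are handled by Lemma 4(1). Split the others into $O(\log\Delta)$ density classes $(\delta,2\delta]$ with $1/(2\Delta)\le\delta\le1/2$, and fix one class.

*1) Clusters.* A load has scale $e$ if $2^{e-1}<|I_n|\le2^e$. Its *hull* is the smallest real interval containing $I_n$ whose endpoints are multiples of $2^{e-5}$. Loads with the same scale and hull form a *cluster*.

We write $Q$ for both a cluster and its hull, and put $\omega_Q=\sum_{n\in Q}\bar r_n$. Each of its windows covers at least $7/8$ of $Q$. Its demand therefore lies between $\frac78\delta\omega_Q|Q|$ and $2\delta\omega_Q|Q|$.

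A hull has at most 34 grid steps. Classify the clusters by $e$ modulo 6 and by the grid index of the left endpoint modulo 34. Fix one of these constantly many classes. Hulls of equal scale are now disjoint, and a hull of finer scale than $Q$ has length at most $|Q|/16$.

*2) Levels.* Let $f_Q(t)$ be the sum of $\omega_{Q'}$ over the finer clusters $Q'$ containing $t$. Let $m_Q$ be a median of $f_Q$ on $Q$. The *level* of $Q$ is the power of two $w$ such that
$$w\le\max\{1,\omega_Q,m_Q\}<2w.$$
Comparing demand with supply, first for $Q$ and then for the finer clusters meeting $Q$, shows that $\omega_Q$ and $m_Q$ are at most $3\Delta/\delta$. Hence there are $O(\log\Delta)$ levels. Fix one level $w$.

Let $E_Q=\{t\in Q:f_Q(t)\le m_Q\}$, so that $|E_Q|\ge|Q|/2$. Consider the level-$w$ clusters whose sets $E_Q$ contain a given point. The coarsest has $\omega_Q<2w$, and the values $\omega$ of the others sum to less than $2w$. Integration gives, for every interval $J$,
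$$\sum_{Q\subseteq J,\ Q\text{ of level }w}\omega_Q|Q|\le8w|J|.\tag{5}$$
Call a cluster of level $w$ *narrow* if $\omega_Q<w$, and *wide* otherwise.

*3) Narrow clusters.* These share one lane running $\mathrm{EDF}(2049,512)$. Suppose that it fails, and apply Lemma 3 with length and $\eta=\delta/256$. There is a window $I_n\subseteq U_0$ whose cluster $Q$ satisfies $|Q|\ge x/2$ and $|G\cap I_n|\le\delta|Q|/64$. We claim that
$$h(I_n\setminus G)\ge\delta w|Q|/16.\tag{6}$$

If $w=1$, this follows from $h_j\ge1$. Otherwise $m_Q\ge w$, so $f_Q\ge w$ on at least half of $Q$. Remove the following points from that half:

- the points outside $I_n$;
- the points of $I_n$ within $|Q|/16$ of its ends;
- the points of finer hulls $Q'\subseteq I_n$ with $|G\cap Q'|\ge\delta|Q'|/4$.

Each removed set has measure at most $|Q|/8$, the last by Lemma 2(1). At least $|Q|/8$ remains.

The finer clusters meeting the remainder lie in $I_n$ and satisfy $\sum\omega_{Q'}|Q'|\ge w|Q|/8$. Each load $n'$ of such a cluster has $p_{n'}-|G\cap I_{n'}|\ge\delta|Q'|/2$. Lemma 1, applied to the whole instance, proves (6).

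The lane thus delivers at least $2049\,\delta wx/32$ in $U_0$. The loads receiving this energy have windows in $U_1$, so their hulls lie in an interval of length at most $4x$. By (5), they demand at most $64\delta wx$. This is a contradiction.

*4) Wide clusters.* By (5), these satisfy the hypothesis of Lemma 2(2). Put $l=\lceil\log_2\Delta\rceil+6$. In each slot, consider the wide clusters having a window that contains it. The $32l+1$ finest of them each run their own $\mathrm{EDF}(4,16(l+1))$. The others are *denied* the slot and treat its supply as zero.

Fix a wide cluster $Q$ of scale $e$, and put $p=\delta2^{e-1}$. Its durations lie in $(p,4p]$. The finer hulls meeting $Q$ have a union of measure at most $2|Q|$. By Lemma 2(2), $Q$ is denied at most $2^{1-l}|Q|\le p/4$ slots.

Suppose that $Q$ fails. Take the intervals $J_i$ of Lemma 3, and let $S_i$ consist of the busy slots of $J_i$ that are not denied. By part 2 of that lemma, $J_l$ has at most $p/4$ slack slots. For $i<l$, every load served in $J_i$ therefore has $|I_n\setminus S_{i+1}|\le p/2<p_n/2$.

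Lemma 1 gives $4h(S_i)\le2h(S_{i+1})$. Since $h(S_0)\ge2^{e-2}$, we obtain $h(S_l)\ge16\Delta2^e>\Delta|Q|$, which is impossible.

Each pair of a density class and a level has used a supply multiple $O(\log\Delta)$. There are $O(\log^2\Delta)$ such pairs, and all rate factors are $O(\log\Delta)$. ∎

### 5.2 Known Supply

**Theorem 6.** *If the supply is known in advance, the price of causality for spread at most $\Delta$ is $O(\log\Delta/\log\log\Delta)$ and $\Omega(\log\log\Delta/\log\log\log\Delta)$. The upper bound remains valid with outages.*

*Proof.* Let $\theta_n$ be the $\lceil p_n/2\rceil$th largest supply in $I_n$. Adequacy gives $1\le\theta_n\le\Delta$. Put $K=\lceil\sqrt{\ln\Delta}\,\rceil+1$.

For each power $\theta$ of $K$, open a lane for the loads with $\theta\le\theta_n<K\theta$. It runs $\mathrm{EDF}(9,8K)$ on the capped supply $\nu_j=\min\{h_j,K\theta\}$.

We have $\nu(I_n)\ge\theta p_n/2$, while any $p_n/(8K)$ slots have weight at most $\theta p_n/8$. If the lane fails, Lemma 3 therefore applies with $\eta=1/4$. The energy delivered in $U_0$ is then at least $9x/2$.

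However, each load has fewer than $p_n/2$ slots with $h_j>K\theta$ in its window. By Lemma 1, the loads with windows in $U_1$ demand at most $2\nu(U_1)\le4x$. This is a contradiction. There are at most $1+\log_K\Delta$ lanes, which proves the upper bound.

For the lower bound, let $s$ be a positive integer. Use the types and blocks of Section 4.1 with $K=4s+1$ and $L=(2s)^K$. Divide the opening into stages $k=1,\dots,K$, where stage $k$ has $(2s)^{K-k}V$ slots. The supply is now fixed, and its spread is $K^L$.

Initially all types are *live*. At the start of each stage, one batch of each live type arrives. At its end, only the fraction $1/(2s)$ of the live types with the largest leftover demand stays live. The instance is adequate: each stage serves the new batches of the types that survive it, and each type has at most one other batch, which uses its block.

Under an $(s,s)$-policy, the arrivals of a stage raise the average leftover of the live types by $V$. The service in that stage lowers it by at most $V/2$, and the selection does not lower it. The last surviving type thus has leftover at least $KV/2$.

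This type receives at most $sV$ in its block. By (4), it receives at most $KV/4$ in the earlier blocks. Since $K>4s$, it cannot be completed. Finally, $\ln\ln(K^L)=O(s\log(2s))$, which gives the stated bound. ∎

## 6 Conclusions and Future Work

In this paper, we have measured the gap between adequacy in hindsight and adequacy in real time. The price of causality grows as the fourth root of the spread of the supply, and as the square root when outages are possible. Over services with $\lambda$ deadlines, it equals $\lambda$, the order of the structure tensor. For $N$ unit-rate loads, it is asymptotic to $\ln N/\ln\ln N$. Without outages, either forward contracts or a supply forecast removes the polynomial dependence on the spread.

Several questions remain. The bounds of Theorems 5 and 6 do not match, and the right exponent in Remark 2 is not known. The constant in Theorem 1 has not been optimized, so Theorem 2 gives the better numerical guarantee at moderate spreads. The policy in Theorem 4 is defined through an expectation, and we do not give an efficient way to compute it exactly. It would also be useful to know the price when loads may charge one another.
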